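# Long-time accuracy of discretized isokinetic replica-exchange dynamics for analytic periodic potentials

Claude

*Autonomous unpublished manuscript*

We study replica-exchange molecular dynamics in its fully discrete form: a deterministic integrator with step $h$, a swap attempt every $r$ steps, and no randomness other than the swaps. The setting is the isokinetic thermostat, a real-analytic potential on a torus of any dimension $n\ge2$, and at least three temperatures. Suppose that the force is not tangent to any proper subtorus, that the integrator has order $m$, and that the swap interval $\tau=rh$ is small. We prove that, from every initial state, long-run averages of Lipschitz observables are almost surely within $O(h^m/\tau+\tau^K)$ of their Boltzmann values, for any fixed $K$. The law of the simulation reaches this accuracy after $O(\tau^{-2}\log\tau^{-1})$ swap attempts, and both statements tolerate polynomially small rounding errors. For the standard splitting integrator at fixed $r$ the error is $O(h)$, and the condition on the force is necessary as well as sufficient. If the potential has finitely many critical points, the condition holds for almost every mass matrix. It also holds in examples where every individual thermostat is nonergodic. A Metropolis test removes the term $h^m/\tau$ for the splitting integrator, without any resampling of momenta.

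## I. INTRODUCTION

Replica-exchange molecular dynamics (REMD) [1] couples deterministic simulations at several temperatures through random swaps. Cooke and Schmidler [2] asked whether this procedure generates the Boltzmann ensemble, and stressed that the question must be answered for the numerical integrator and not only for the differential equation. They identified two dangers: the integrator may fail to preserve the target measure, and the dynamics may fail to explore phase space. They judged swaps unlikely to remove either danger, and recommended hybrid Monte Carlo instead.

Both dangers are real. Thermostats can distort the ensemble in REMD [3], and thermostatted flows can have invariant tori of positive total measure [4,5]. (We do not rely on the Nosé–Hoover nonergodicity arguments of Ref. 2. The extended energy treated there as conserved has derivative $-gk_BT\zeta$.) Moreover, ergodicity of the exact dynamics would not by itself settle the question, since an arbitrarily small discretization error can change infinite-time averages [6].

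We answer the question for the isokinetic thermostat with a real-analytic periodic potential and at least three temperatures. If the force is not tangent to a proper subtorus and $\tau=rh$ is small, then for every initial state and every Lipschitz observable $g$,

$$
\limsup_{N\to\infty}\Big|\frac1N\sum_{j=0}^{N-1}g(Z_j)-\pi(g)\Big|\le C\Big(\frac{h^m}{\tau}+\tau^K\Big)\|g\|_{\rm Lip}\quad\text{almost surely.}
$$

Here $Z_j$ is the numerical state after $j$ swap attempts, $\pi$ is the target ensemble, $m$ is the order of the integrator, and $K$ is any fixed exponent (Theorem 5.3). The integrator need not preserve $\pi$, and no ergodicity or hyperbolicity is assumed.

The closest results in form are those of Mattingly, Stuart, and Tretyakov [7], who bound long-run errors for discretized hypoelliptic diffusions on a torus, allowing discrete noise. Their argument uses the regularity of a limiting diffusion. Here the limit $\tau\to0$ is the infinite-swapping limit [8], which for a deterministic thermostat is an ordinary differential equation and provides no smoothing.

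Work on randomly switched flows [9], hypoelliptic random walks [10], and small-noise diffusions [11] relies on noise with a density. In our chain the law after finitely many steps has finite support. Recent theorems on random diffeomorphisms [12,13] allow finite support, but concern independent maps under hypotheses on the growth of their derivatives.

The main tool here is a Hörmander inequality for finitely many maps close to the identity. It shows that swaps damp short wavelengths at a rate of at least $c\tau^{2/3}$ per cycle, down to any fixed power of $\tau$. The dynamics amplifies derivatives only at rate $O(\tau)$. We may therefore add a tiny artificial diffusion, analyze the smoothed chain, and remove the diffusion afterwards.

Section II defines the algorithm. Section III determines the Lie brackets generated by swaps, and Sec. IV proves the inequality. Sections V and VI contain the convergence theorems, and Sec. VII gives examples.

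## II. ISOKINETIC REPLICA EXCHANGE

### A. Dynamics and integrators

We use mass-weighted coordinates and set $k_B=1$. Throughout, $U$ is real analytic on the flat torus $\mathcal Q=\mathbb R^n/\Lambda$ with $n\ge2$, and $0<T_1<\dots<T_k$ with $k\ge3$.

At temperature $T_i$ the isokinetic thermostat [14] keeps the momentum of the form $p=a_iu$, where $|u|=1$ and $a_i^2=(n-1)T_i$. On $\mathcal Y=\mathcal Q\times S^{n-1}$ define the vector fields

$$
D=u\cdot\partial_q,\qquad G_e=\big(e-(e\cdot u)u\big)\cdot\partial_u\quad(e\in\mathbb R^n),\qquad G=G_{\nabla U(q)} .
$$

The dynamics is the flow $e^{tX_i}$ of

$$
X_i=a_iD-a_i^{-1}G. \tag{1}
$$

Since $\operatorname{div}G_e=-(n-1)\,e\cdot u$, this flow preserves $e^{-U(q)/T_i}dq\,du$.

An *integrator of order* $m\ge1$ is a family of maps $S_{i,h}:\mathcal Y\to\mathcal Y$, jointly smooth in the state and in $h$ near $0$, whose Taylor expansion in $h$ agrees with that of $e^{hX_i}$ through order $m$. One example, with $m=2$, is the splitting [15]

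$$
S_{i,h}=e^{-hG/(2a_i)}\circ e^{ha_iD}\circ e^{-hG/(2a_i)}, \tag{2}
$$

written out in Appendix A. Another, with $m=1$, is leap-frog with velocity rescaling:

$$
u'=\frac{a_iu-h\nabla U(q)}{|a_iu-h\nabla U(q)|},\qquad q'=q+ha_iu'. \tag{3}
$$

This is the Berendsen scheme with coupling time equal to the step and $n-1$ degrees of freedom counted.

### B. The swap chain

A state is a pair $(x,\sigma)$. Here $x\in M=\mathcal Y^k$ lists the replicas, and the permutation $\sigma$ assigns temperature $T_{\sigma(\alpha)}$ to replica $\alpha$. The manifold $M$ is compact and connected, of dimension $d=k(2n-1)$. The target density is

$$
\pi(x,\sigma)\propto\exp\Big(-\sum_\alpha U(q^\alpha)/T_{\sigma(\alpha)}\Big).
$$

Under $\pi$, the configuration at temperature $T_i$ has the Boltzmann distribution.

Write $Y^\alpha$ for a field $Y$ acting on replica $\alpha$, and put $X_\sigma=\sum_\alpha X_{\sigma(\alpha)}^\alpha$. A *cycle* begins with $r\ge1$ integrator steps for every replica. With $\tau=rh$, this defines a map

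$$
\phi_\sigma=e^{\tau X_\sigma}+O(\tau h^m). \tag{4}
$$

Error terms for maps and vector fields are always meant in every $C^j$ norm. Equation (4) follows from Gronwall's inequality, because $S_{i,h}$ is the time-$h$ map of a time-dependent field $X_i+O(h^m)$.

Next, two temperature levels $i,j$ are drawn from a fixed distribution. As in the swap kernel of Ref. 2, we assume that $i=j$ has positive probability, as does each neighboring pair. The replicas at these levels, with potential energies $U_i$ and $U_j$, exchange temperatures with probability

$$
\min\{1,\exp[(T_i^{-1}-T_j^{-1})(U_i-U_j)]\}.
$$

Keeping $u$ fixed in a swap is the usual rescaling of momenta [1,16].

The swap kernel $R_x(\sigma,\sigma')$ preserves $\pi$ and is Lipschitz in $x$. It is bounded below by a positive constant when $\sigma'$ equals $\sigma$ or differs from it by a neighboring swap. On observables, one cycle acts by

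$$
P=\Phi R,\qquad \Phi f(x,\sigma)=f(\phi_\sigma x,\sigma).
$$

Let $\|f\|_{\rm Lip}$ be the supremum of $|f|$ plus its Lipschitz constant in $x$. A process $(Z_j)$ adapted to a filtration $(\mathcal F_j)$ is an *$\varepsilon$-implementation* of $P$ if

$$
\big|\mathbb E[f(Z_{j+1})\mid\mathcal F_j]-Pf(Z_j)\big|\le\varepsilon\|f\|_{\rm Lip}\qquad\text{for all }j,f. \tag{5}
$$

The Markov chain itself has $\varepsilon=0$. Condition (5) also allows arbitrary, possibly systematic, errors of order $\varepsilon$ in the state and swap probabilities of each cycle.

Constants $C,c>0$ may depend on the system, the temperatures, the integrator, the proposal distribution, and the exponents $K$ and $b$ below. They never depend on $h$, $r$, the initial state, or the observable. We always take $\tau$ sufficiently small in terms of the same data.

## III. TRAPPING SUBTORI AND LIE BRACKETS

A subspace $W\subset\mathbb R^n$ is *rational* if it is spanned by vectors of $\Lambda$. A *trapping subtorus* is a set $q_0+W\subset\mathcal Q$, with $W$ rational and $0<\dim W<n$, such that

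$$
\nabla U(q)\in W\quad\text{for all }q\in q_0+W .
$$

In that case both $D$ and $G$ are tangent to $\{q\in q_0+W,\ u\in W\}$, so no change of temperature can move a replica off this set. We now show that in the absence of such subtori, $D$ and $G$ generate all directions in a strong sense.

### A. A single replica

**Lemma 3.1:** *If there is no trapping subtorus, the values of $\nabla U$ span $\mathbb R^n$, and the only nonempty closed set invariant under the flows of $D$ and $G$ is $\mathcal Y$.*

*Proof:* Let $W(p)$ be the smallest rational subspace containing $p$. By Kronecker's theorem, the closure of $q+\mathbb Rp$ in $\mathcal Q$ is $q+W(p)$.

Suppose $e\cdot\nabla U\equiv0$ with $e\neq0$. Then $U$ is constant on translates of $W(e)$. If $W(e)\ne\mathbb R^n$, the translate through a minimum is trapping. Otherwise $U$ is constant and every closed geodesic is trapping. Hence the gradients span.

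Let $E$ be a nonempty closed invariant set, and write $(q,p)\in E$ to mean $(q,p/|p|)\in E$. From $(q,p)\in E$ we obtain two moves within $E$:

- to $(q',p)$ for any $q'\in q+W(p)$;
- to $(q,p+t\nabla U(q))$ for any real $t$, provided $\nabla U(q)$ is not parallel to $p$ (Appendix A).

For all but countably many $t$, the space $W(p+te)$ contains both $p$ and $e$. Indeed, there are countably many rational subspaces, and any that contains two points of this line contains $p$ and $e$.

Choose $(q,p)\in E$ with $\dim W(p)$ maximal. The two moves show that $\nabla U(q')\in W(p)$ for all $q'\in q+W(p)$. Therefore $W(p)=\mathbb R^n$.

Choose a basis $e_1,\dots,e_n$ of values of $\nabla U$, with $e_1$ not parallel to $p$. For almost every $t\in\mathbb R^n$, each $p_j=p+t_1e_1+\dots+t_je_j$ has $W(p_j)=\mathbb R^n$, and for $j<n$ is not parallel to $e_{j+1}$. Alternating the two moves gives $\mathcal Q\times\{p_n\}\subset E$. Since $E$ is closed, $E=\mathcal Y$. □

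**Lemma 3.2:** *If there is no trapping subtorus, every nonzero smooth subbundle $\mathcal E\subset T\mathcal Y$ invariant under the flows of $D$ and $G$ equals $T\mathcal Y$.*

*Proof:* Write tangent vectors as $(\xi,w)$ with $w\perp u$, and put $\mathsf N(\xi,w)=(w,0)$. Invariance under $D$ gives

$$
\mathcal E(q+tu,u)=(I+t\mathsf N)\,\mathcal E(q,u).
$$

The right side has a limit as $t\to\infty$, since its Plücker coordinates are polynomials in $t$. If $W(u)=\mathbb R^n$, then $q+tu$ accumulates at every point of $\mathcal Q$. Thus $\mathcal E(q,u)$ is independent of $q$ for such $u$, and by continuity for all $u$. It follows that $\mathsf N\mathcal E\subset\mathcal E$.

Let $Y=(\xi(u),w(u))$ be a local section independent of $q$, and write $U=\sum_z\hat U(z)e^{{\rm i}z\cdot q}$. The field

$$
[Y,G]=\sum_z\hat U(z)e^{{\rm i}z\cdot q}\big(-(z\cdot\xi)G_z+{\rm i}[Y,G_z]\big)
$$

is a section of $\mathcal E$. Taking Fourier coefficients, and then real and imaginary parts, gives

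$$
(z\cdot\xi)G_z\in\mathcal E,\qquad [Y,G_z]\in\mathcal E\qquad\text{whenever }\hat U(z)\ne0. \tag{6}
$$

These $z$ span $\mathbb R^n$ by Lemma 3.1. Hence $\mathcal E$ is invariant under every $G_e$, and under

$$
[G_e,G_{e'}]=\big((e\cdot u)e'-(e'\cdot u)e\big)\cdot\partial_u .
$$

The latter fields generate the rotations $(q,u)\mapsto(q,Ou)$, $O\in SO(n)$.

Consequently $\Xi=\{\xi:(\xi,0)\in\mathcal E(q,u)\}$ does not depend on $(q,u)$. It is nonzero because $\mathcal E\neq0$ and $\mathsf N\mathcal E\subset\mathcal E$. By (6), some $G_z$ with $z\ne0$ is a section of $\mathcal E$. Rotating it shows that $\mathcal E$ contains every $(0,w)$. Applying $\mathsf N$ gives $u^\perp\subset\Xi$ for every $u$, so $\Xi=\mathbb R^n$. □

A *bracket of length $j$* in a family of fields $Y_l$ is an expression $[Y_{l_1},[Y_{l_2},\dots,Y_{l_j}]\cdots]$. We need spanning families of long brackets whose lengths are nearly equal.

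**Lemma 3.3:** *If there is no trapping subtorus, there is an integer $L$ such that, for every $J\ge1$, the brackets of $D$ and $G$ with lengths in $[J,J+L]$ span $T\mathcal Y$ at every point.*

*Proof:* Let $\mathfrak g$ be the Lie algebra generated by $D$ and $G$, and let $\mathcal J_y$ be the space of 1-jets of its elements at $y$. For $V\in\{D,G\}$ and $Y\in\mathfrak g$, the 1-jet at $y$ of $(e^{tV})^*Y$ is analytic in $t$. All its derivatives at $t=0$ lie in $\mathcal J_y$, so it lies in $\mathcal J_y$ for all $t$. Thus the flows carry the spaces $\mathcal J_y$ onto one another, as in Nagano's theorem [17].

By Lemma 3.1, a dimension that is lower semicontinuous in $y$ and invariant under the flows is constant. Hence $\mathcal J_y$ and $\mathfrak g(y)$ form smooth bundles, and $\mathfrak g(y)=T_y\mathcal Y$ by Lemma 3.2. By compactness, brackets of length at most some $\ell$ span $\mathcal J_y$ for all $y$.

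The jets in $\mathcal J_y$ with value zero form a smooth bundle of spaces $\mathfrak h_y\subset\operatorname{End}(T_y\mathcal Y)$. The spans $\mathfrak h_yT_y\mathcal Y$ again have constant dimension and form an invariant subbundle. This subbundle is nonzero, since $G$ vanishes with nonzero linearization at $u=\nabla U/|\nabla U|$. Therefore

$$
\mathfrak h_yT_y\mathcal Y=T_y\mathcal Y. \tag{7}
$$

Fix $y$, and let $E_j$ be the span of the values at $y$ of brackets of length exactly $j$. If $V(y)=0$, then $[V,Y](y)=-dV(y)Y(y)$. Hence

$$
\mathfrak h_yE_j\subset E_{j+1}+\dots+E_{j+\ell}. \tag{8}
$$

Let $E$ be the smallest $\mathfrak h_y$-invariant subspace containing $E_J,\dots,E_{J+\ell-1}$. It is reached after at most $2n-1$ applications of $\mathfrak h_y$, so $E\subset E_J+\dots+E_{J+2n\ell}$. It remains to show that $E=T_y\mathcal Y$.

If not, choose a maximal proper invariant subspace $E'\supset E$. Some $E_j$ with $j\le\ell$ is not contained in $E'$. Take the largest $j<J+\ell$ with this property. Then $j<J$, and (8) gives $\mathfrak h_yE_j\subset E'$. So $E'+E_j$ is invariant, and by maximality it is $T_y\mathcal Y$. This implies $\mathfrak h_yT_y\mathcal Y\subset E'$, contradicting (7). □

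### B. Brackets generated by swaps

**Corollary 3.4:** *If there is no trapping subtorus, then for every $J\ge2$ the brackets of the differences $X_\sigma-X_{\sigma'}$ with lengths in $[J,J+L]$ span $TM$ at every point.*

*Proof:* The differences include $(X_i-X_j)^\alpha-(X_i-X_j)^\beta$ for all $i,j$ and $\alpha\neq\beta$. Three distinct points $(a_i,a_i^{-1})$ are never collinear. By (1), the linear span of the differences therefore contains $D^\alpha-D^\beta$ and $G^\alpha-G^\beta$. For distinct $\alpha,\beta,\gamma$,

$$
[Y^\alpha-Y^\beta,V^\alpha-V^\gamma]=[Y,V]^\alpha,\qquad [Y^\alpha-Y^\beta,V^\alpha]=[Y,V]^\alpha .
$$

So every bracket of $D$ and $G$ of length $j\ge2$, acting on any one replica, is a linear combination of brackets of differences of length $j$. Apply Lemma 3.3. □

## IV. A HÖRMANDER INEQUALITY FOR DISCRETE MAPS

In this section and in Sec. V A we assume that there is no trapping subtorus. Index the pairs $(\sigma,\sigma')$ by $l$, and put

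$$
Y_l=X_\sigma-X_{\sigma'},\qquad \psi_l=\phi_\sigma\circ\phi_{\sigma'}^{-1}.
$$

Write $\operatorname{Exp}(V)$ for the map $x\mapsto\exp_xV(x)$, using the product metric on $M$. By (4), $\psi_l=\operatorname{Exp}(\tau Y_l+O(\tau^2))$. A *word* is a composition of the maps $\psi_l^{\pm1}$.

Estimating small translations by commutators goes back to Hörmander [18]. Reaching fine scales by commutators of finitely many elements is the idea of the Solovay–Kitaev construction and of related mixing estimates [19]. Corollary 3.4 lets us do this with words short enough to outpace the dynamics.

**Lemma 4.1:** *Let $V$ be a bracket of the $Y_l$ of length $j$. For small $\mu\ge\tau$ and $|t|\le\mu^j$, there is a word $w$ of length at most $C\mu/\tau$ such that*

$$
\sup_x\operatorname{dist}(w(x),e^{tV}x)\le C\mu^j(\mu+\tau/\mu).
$$

*Here $C$ may depend on $j$.*

*Proof:* Put $\epsilon=\mu+\tau/\mu$. We show by induction on $j$ that for each $|\lambda|\le1$ there is a word of the stated length equal to $\operatorname{Exp}(\mu^j(\lambda V+O(\epsilon)))$. This suffices, with $\lambda=t\mu^{-j}$.

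For $j=1$, take $\psi_l^{\lfloor\lambda\mu/\tau\rfloor}=\operatorname{Exp}(\lambda\mu Y_l+O(\tau+\mu^2))$.

For the inductive step, let $Y,Y'$ range over a set of fields bounded in $C^\infty$. The group commutator of $\operatorname{Exp}(sY)$ and $\operatorname{Exp}(s'Y')$, taken in the appropriate order, is $\operatorname{Exp}\Gamma(s,s')$. Here $\Gamma$ is smooth, vanishes when $ss'=0$, and has mixed derivative $[Y,Y']$ at the origin. Thus, uniformly,

$$
\Gamma(s,s')=ss'\big([Y,Y']+O(|s|+|s'|)\big).
$$

For $V=[Y_l,V']$, apply this with $s=\mu$ and $s'=\mu^{j-1}$ to the words already found for $\lambda Y_l$ and $V'$. □

For $v:M\to\mathbb R$, let $\|v\|$ be the $L^2$ norm, $\|v\|_{-1}$ the $H^{-1}$ norm, and $\langle v\rangle$ the mean with respect to volume. Set

$$
\delta(v)=\max_l\|v\circ\psi_l-v\|,\qquad \kappa=4(L+1).
$$

**Lemma 4.2:** *For every $b\ge1$, all sufficiently small $\tau$, and all smooth $v$,*

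$$
\|v-\langle v\rangle\|\le C\big(\tau^{-1}\delta(v)+\tau^b\|\nabla v\|\big), \tag{9}
$$

$$
\|v\|\le C\big(\tau^{-1/3}\delta(v)+\tau^b\|\nabla v\|+\tau^{-\kappa}\|v\|_{-1}\big). \tag{10}
$$

*Proof:* Define the modulus of continuity $\omega$ by

$$
\omega(\rho)^2=\rho^{-d}\iint_{\operatorname{dist}(x,y)<\rho}|v(x)-v(y)|^2\,dx\,dy .
$$

For small $\rho$ it has the standard properties

$$
\omega(2\rho)\le C\omega(\rho),\qquad \omega(\rho)\le C\rho\|\nabla v\|,\qquad \|v\|\le C\omega(\rho)+C\rho^{-1}\|v\|_{-1}. \tag{11}
$$

The last follows by comparing $v$ with its mollification at scale $\rho$. We use three further observations.

(i) A word $w$ of length $p\le C/\tau$ has Jacobian bounded above and below. Telescoping gives $\|v\circ w-v\|\le Cp\,\delta(v)$.

(ii) Suppose two diffeomorphisms $w,w'$ have Jacobians bounded above and below and are everywhere within distance $\rho$. Then $\|v\circ w-v\circ w'\|\le C\omega(\rho)$. To see this, compare both values with $v(y)$, average over $y$ in the ball of radius $\rho$ about $w(x)$, and integrate in $x$.

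(iii) If $V_1,\dots,V_p$ span $TM$ everywhere, then

$$
\omega(\rho)\le C\max_i\sup_{|t|\le\rho}\|v\circ e^{tV_i}-v\|.
$$

Indeed, $t\mapsto e^{t_1V_1}\cdots e^{t_pV_p}x$ is a submersion at $0$, uniformly in $x$. The image of the uniform law on $[-\rho,\rho]^p$ therefore dominates $c\rho^{-d}$ times volume on the ball of radius $c\rho$ about $x$. Telescoping and (11) give the claim.

*Small scales.* Let $\rho=\tau^\theta$ with $\theta\ge1$. Use the spanning family of Corollary 3.4 with $J=\lceil6\theta/5\rceil$. For a bracket of length $j\in[J,J+L]$, apply Lemma 4.1 with $\mu=\tau^{\theta/j}$. We have

$$
\frac1{L+3}\le\frac\theta j\le\frac56,\qquad\text{and}\qquad \frac\theta j\ge\frac23\quad\text{if }\theta\ge\kappa .
$$

Hence $\mu+\tau/\mu\le2\tau^{\theta_0}$, where $\theta_0=1/(L+6)$. The words have length at most $Cp_\theta$, where $p_\theta=\tau^{-1}$ for $\theta<\kappa$ and $p_\theta=\tau^{-1/3}$ for $\theta\ge\kappa$. Observations (i)–(iii) give

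$$
\omega(\tau^\theta)\le Cp_\theta\,\delta(v)+C\omega(\tau^{\theta+\theta_0}).
$$

Iterate from $\theta=1$, and from $\theta=\kappa$, until the exponent exceeds $b$. The number of iterations does not depend on $\tau$. Using (11) at the last step, we obtain

$$
\omega(\tau)\le C\big(\tau^{-1}\delta(v)+\tau^b\|\nabla v\|\big),\qquad
\omega(\tau^\kappa)\le C\big(\tau^{-1/3}\delta(v)+\tau^b\|\nabla v\|\big). \tag{12}
$$

The second bound and (11) prove (10).

*Large scales.* We use the Chow–Rashevskii theorem in the following form [20]. If the brackets of the $Y_l$ span everywhere on a connected manifold, then for any $x,y$ there is a finite composition $\Theta_t$ of their flows such that $t\mapsto\Theta_t(x)$ takes the value $y$ at a point where it is a submersion.

By the implicit function theorem, $(x,y)$ then has a neighborhood on which the integral of $|v(x')-v(y')|^2$ is at most $C\sup_{|t|\le C}\|v\circ\Theta_t-v\|^2$. Covering $M\times M$ by finitely many such neighborhoods and telescoping, we get

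$$
\|v-\langle v\rangle\|\le C\max_l\sup_{|t|\le1}\|v\circ e^{tY_l}-v\|.
$$

For $|t|\le1$, the map $e^{tY_l}$ is within $C\tau$ of $\psi_l^{\lfloor t/\tau\rfloor}$. By (i) and (ii), the right side is at most $C\tau^{-1}\delta(v)+C\omega(\tau)$. The first bound in (12) now gives (9). □

## V. CONVERGENCE OF THE DISCRETIZED ALGORITHM

### A. A smoothed chain

Fix $K\ge1$, put $\nu=\tau^{K+3}$, and let $2b\ge K+3$. The value of $b$ will be chosen last.

Let $\tilde R_x$ be the average of $R_x$ against a smooth probability kernel of radius $\nu$ in $x$. It is stochastic and has the same lower bounds as $R_x$. It differs from $R_x$ by at most $C\nu$, and its derivatives of order $j$ are at most $C\nu^{-j}$. With $\Delta$ the Laplacian of $M$, define

$$
H=\exp(\tau^{2b}\Delta),\qquad \tilde P=\Phi\tilde RH .
$$

This operator is only a device in the proof.

Each factor $\mathsf Q\in\{\Phi,\tilde R,H\}$ is a Markov operator that nearly preserves $\pi$:

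$$
|\pi(\mathsf Qf)-\pi(f)|\le C\eta\,\pi(|f|),\qquad \eta=\tau h^m+\nu\le2\tau^2. \tag{13}
$$

For $\Phi$ this follows from (4), and for $\tilde R$ from the invariance of $\pi$ under $R$. For $H$ it follows from symmetry and the smoothness of the density $\pi$.

From now on $\|f\|$ is the norm of $L^2(\pi)$, which is equivalent to the unweighted norm, and $\|f\|_j=\|(1-\Delta)^{j/2}f\|$.

**Lemma 5.1:** *For every smooth $f$,*

$$
\|\tilde P^2f\|\le(1-c\tau^{2/3})\|f\|+C\tau^{-\kappa}\|f\|_{-1}. \tag{14}
$$

*If $\pi(f)=0$, then also*

$$
\|\tilde P^2f\|\le(1+C\eta-c\tau^2)\|f\|. \tag{15}
$$

*Proof:* For each factor put $\mathcal V_{\mathsf Q}(f)=\pi\big(\mathsf Q(f^2)-(\mathsf Qf)^2\big)$. The integrand is nonnegative, and (13) gives

$$
\|\mathsf Qf\|^2\le(1+C\eta)\|f\|^2-\mathcal V_{\mathsf Q}(f).
$$

Let $f'=\tilde Pf$ and

$$
\mathcal D^2=\mathcal V_H(f)+\mathcal V_{\tilde R}(Hf)+\mathcal V_H(f')+\mathcal V_{\tilde R}(Hf').
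$$

Applying the preceding inequality to all six factors of $\tilde P^2$, we find

$$
\|\tilde P^2f\|^2\le(1+C\eta)\|f\|^2-\mathcal D^2. \tag{16}
$$

In $\mathcal V_H$ we may replace $\pi$ by volume at the cost of a constant. The spectral theorem then gives

$$
\mathcal V_H(f)\ge c\big(\|f-Hf\|^2+\tau^{2b}\|\nabla Hf\|^2\big).
$$

Let $\bar f(x)$ be the unweighted average of $f(x,\sigma)$ over $\sigma$. Neighboring swaps connect all permutations, so the lower bounds on $\tilde R$ give

$$
\mathcal V_{\tilde R}(f)\ge c\|f-\bar f\|^2 .
$$

Consequently the functions $v=H\bar f$ and $v'=H\overline{f'}$, which do not depend on $\sigma$, satisfy

$$
\|f-v\|+\|Hf-v\|+\tau^b\|\nabla v\|+\|f'-v'\|\le C\mathcal D .
$$

Since $\tilde Rv=v$, we have $f'-\Phi v=\Phi\tilde R(Hf-v)$, whose norm is at most $C\mathcal D$. Thus $\|v\circ\phi_\sigma-v'\|\le C\mathcal D$ for every $\sigma$. Comparing two values of $\sigma$ gives

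$$
\delta(v)\le C\mathcal D. \tag{17}
$$

Now (10) and $\|v\|_{-1}\le C\|f\|_{-1}$ yield

$$
\|f\|\le C\tau^{-1/3}\mathcal D+C\tau^{-\kappa}\|f\|_{-1}.
$$

Inserting this in (16) and using $\eta\le2\tau^2$ proves (14). If $\pi(f)=0$, then (9) gives $\|f\|\le\|f-\langle v\rangle\|\le C\tau^{-1}\mathcal D$, and (16) proves (15). □

Fix an even integer $s>d/2+2$. The point of the next lemma is that its exponent does not depend on $b$, that is, on how weak the artificial diffusion is.

**Lemma 5.2:** *There is an exponent $A_1$, depending only on $K$, $L$, and $s$, such that for all $j\ge0$,*

$$
\|\tilde P^jf\|_s\le C\big(\|f\|_s+\tau^{-A_1}\|f\|_\infty\big).
$$

*Proof:* The differential operator $B=(1-\Delta)^{s/2}$ commutes with $H$. Since $\phi_\sigma$ is within $O(\tau)$ of the identity, the chain and product rules give

$$
\|[B,\Phi]f\|\le C\tau\|f\|_s,\qquad \|[B,\tilde R]f\|\le C\nu^{-s}\|f\|_{s-1}.
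$$

Use the interpolation inequality $\|f\|_{s-1}\le\epsilon\|f\|_s+C\epsilon^{1-s}\|f\|$ with $\epsilon=\tau^{\kappa+1}\nu^s$. For an exponent $A_0$ depending only on $K$, $\kappa$, and $s$,

$$
(\nu^{-s}+\tau^{-\kappa})\|f\|_{s-1}\le C\tau\|f\|_s+C\tau^{-A_0}\|f\|_\infty. \tag{18}
$$

So the commutator of $B$ with each factor of $\tilde P$ is bounded by the right side of (18). Each factor is bounded on $L^2(\pi)$ and contracts the supremum norm. It follows that the same bound holds for $[B,\tilde P]$ and $[B,\tilde P^2]$.

Apply (14) to $Bf$, note that $\|Bf\|_{-1}=\|f\|_{s-1}$, and use (18) again:

$$
\|\tilde P^2f\|_s\le(1-c\tau^{2/3}+C\tau)\|f\|_s+C\tau^{-A_0}\|f\|_\infty .
$$

For small $\tau$ the first coefficient is at most $1-c\tau^{2/3}/2$. Iteration proves the lemma for even $j$, with $A_1=A_0+1$. The bound on $[B,\tilde P]$ then gives odd $j$. □

### B. Accuracy from every initial state

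Write $\bar g_N=N^{-1}\sum_{j=0}^{N-1}g(Z_j)$.

**Theorem 5.3:** *Consider the algorithm of Sec. II with $n\ge2$, at least three temperatures, and an integrator of order $m$. Let $U$ be real analytic with no trapping subtorus. For every $K\ge1$ there are $A,C,\tau_0>0$ with the following property.*

*Suppose $\tau=rh\le\tau_0$, and put*

$$
\mathcal B=C\big(h^m/\tau+\tau^K\big).
$$

*There is $N_0\le C\tau^{-2}\log(1/\tau)$ such that, for every $\tau^A$-implementation, every initial state, and every $g$ with $\|g\|_{\rm Lip}\le1$,*

$$
|\mathbb E\,g(Z_N)-\pi(g)|\le\mathcal B\qquad(N\ge N_0), \tag{19}
$$

$$
\limsup_{N\to\infty}|\bar g_N-\pi(g)|\le\mathcal B\qquad\text{almost surely}, \tag{20}
$$

$$
\big(\mathbb E|\bar g_N-\pi(g)|^2\big)^{1/2}\le\mathcal B+C\sqrt{N_0/N}\qquad(N\ge N_0). \tag{21}
$$

*In particular, every stationary law of $P$ integrates each such $g$ to within $\mathcal B$ of $\pi(g)$.*

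*Proof:* Enlarge $A_1$ so that $A_1\ge s(K+3)$, and set

$$
A=2b=A_1+K+3 .
$$

This is not circular, because $A_1$ is independent of $b$. We may assume that $h^m/\tau$ is below a small constant, since otherwise the claims hold with a large $C$. The factor in (15) is then at most $1-c\tau^2$, with a new $c$.

Let $g_0$ be a mollification of $g$ at scale $\nu$, so that $\|g-g_0\|_\infty\le\nu$ and $\|g_0\|_s\le C\nu^{-s}$. Put $g_j=\tilde P^jg_0$. Lemma 5.2 and Sobolev embedding give, for all $j$,

$$
\|g_j\|_\infty\le1,\qquad \|g_j\|_{C^2}\le C\|g_j\|_s\le C\tau^{-A_1}. \tag{22}
$$

*Convergence of the smoothed chain.* Let $f_j=g_{2j}-\pi(g_{2j})$. Subtracting the mean does not increase the norm, so (15) gives $\|f_j\|\le(1-c\tau^2)^j$. By (13),

$$
|\pi(g_{2j+2})-\pi(g_{2j})|=|\pi(\tilde P^2f_j)|\le C\eta\|f_j\|.
$$

Summing gives $|\pi(g_{2j})-\pi(g_0)|\le C\eta/\tau^2$.

The Gagliardo–Nirenberg inequality

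$$
\|f_j\|_\infty\le C\|f_j\|^{1-d/(2s)}\|f_j\|_s^{d/(2s)}
$$

and (22) show that $\|f_j\|_\infty\le\tau^K$ for some $2j=N_0\le C\tau^{-2}\log(1/\tau)$. Hence

$$
\|g_{N_0}-\pi(g)\|_\infty\le C(h^m/\tau+\tau^K). \tag{23}
$$

*Removal of the smoothing.* For smooth $f$,

$$
\|(P-\tilde P)f\|_\infty\le C\nu\|f\|_\infty+C\tau^{2b}\|f\|_{C^2}.
$$

Together with (5), (22), and the choice of $A$, this gives, for all $i$ and $j$,

$$
\big|\mathbb E[g_i(Z_{j+1})\mid\mathcal F_j]-g_{i+1}(Z_j)\big|\le C\tau^{K+3}.
$$

Telescope over $N_0\le\tau^{-3}$ cycles and use (23). For every $j$ we obtain

$$
\big|\mathbb E[g(Z_{j+N_0})\mid\mathcal F_j]-\pi(g)\big|\le\mathcal B. \tag{24}
$$

Taking expectations proves (19), and with it the statement about stationary laws.

*Time averages.* Put $\xi_j=g(Z_{j+N_0})-\mathbb E[g(Z_{j+N_0})\mid\mathcal F_j]$. Along each residue class modulo $N_0$, these are bounded martingale differences. Their averages tend to zero almost surely, so (24) gives (20).

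Also $\mathbb E\,\xi_i\xi_j=0$ when $|i-j|\ge N_0$. A sum of at most $N$ of them therefore has $L^2$ norm at most $C\sqrt{NN_0}$. The first $N_0$ terms of $\bar g_N$ contribute an error of at most $2N_0/N$. This proves (21). □

**Corollary 5.4:** *Fix $r$ and use the splitting (2) in exact arithmetic. Let $\operatorname{err}(h)$ be the least bound for which (20) holds for all initial states and all $\|g\|_{\rm Lip}\le1$. If there is no trapping subtorus, then $\operatorname{err}(h)=O(h)$ as $h\to0$. If there is one, then $\operatorname{err}(h)$ is bounded below by a positive constant.*

*Proof:* The first claim is Theorem 5.3 with $m=2$ and $K=1$. For the second, start a replica on the trapping subtorus with $u\in W$. Each factor of (2) keeps it there. Its distance from the subtorus has time average zero and positive expectation under $\pi$. □

## VI. METROPOLIS CORRECTION WITHOUT MOMENTUM RESAMPLING

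The remedy proposed in Ref. 2 has two parts: a Metropolis test to restore invariance, and fresh random momenta to restore irreducibility. In the present setting the first part alone gives errors smaller than any power of $\tau$.

Use the splitting (2), and let $F$ reverse all velocities. Then $F\circ\phi_\sigma$ is an involution. Replace the deterministic part of each cycle by a move to $\phi_\sigma x$ with probability

$$
\mathsf a(x,\sigma)=\min\Big\{1,\frac{\pi(\phi_\sigma x,\sigma)\,|\det d\phi_\sigma(x)|}{\pi(x,\sigma)}\Big\},
$$

and to $Fx$ otherwise. This is a Metropolis step for the involution, followed by $F$, so it preserves $\pi$ exactly [21]. The determinant is given in Appendix A.

**Theorem 6.1:** *Under the hypotheses of Theorem 5.3, the corrected splitting algorithm satisfies (19)–(21) with $\mathcal B=C\tau^K$.*

*Proof:* By (4), $\mathsf a$ is uniformly Lipschitz and $1-\mathsf a\le C\tau h^2\le C\tau^3$. Let $\tilde{\mathsf a}$ be its mollification at scale $\nu$. In $\tilde P$, replace $\Phi$ by

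$$
\Phi'f=\tilde{\mathsf a}\,\Phi f+(1-\tilde{\mathsf a})\,f\circ F .
$$

Then (13) holds with $\eta=\nu$. Three further changes are needed.

In Lemma 5.1 we have $\|\Phi'v-\Phi v\|\le C\tau^3\|f\|$. So (17) becomes $\delta(v)\le C\mathcal D+C\tau^3\|f\|$. After applying (9) or (10), the extra term is at most $C\tau^2\|f\|$ and is absorbed on the left.

In Lemma 5.2, composition with the isometry $F$ commutes with $B$. Hence

$$
\|[B,\Phi']f\|\le C\tau\|f\|_s+C\nu^{-s}\|f\|_{s-1},
$$

which is again bounded by the right side of (18).

Finally, replacing $\mathsf a$ by $\tilde{\mathsf a}$ adds at most $C\nu\|f\|_\infty$ to $\|(P-\tilde P)f\|_\infty$. The proof of Theorem 5.3 now applies with $\eta/\tau^2\le\tau^K$. □

## VII. EXAMPLES

### A. Generic masses

Symmetries can create trapping subtori, such as the fixed set of a reflection. The mass matrix does not affect the Boltzmann distribution of configurations, so it can be used to remove them.

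**Lemma 7.1:** *Let $U$ be an analytic periodic potential with finitely many critical points. For Lebesgue-almost every constant positive-definite mass matrix $\mathsf M$, there is no trapping subtorus.*

*Proof:* In the original coordinates, $q_0+W$ is trapping when $\mathsf M^{-1}\nabla U\in W$ on it. At a maximum of $U$ on this subtorus, $\nabla U$ is also orthogonal to $W$. Thus $\nabla U\cdot\mathsf M^{-1}\nabla U=0$ there, and the subtorus contains a critical point.

This leaves countably many candidates, independently of $\mathsf M$. Each contains a point where $\xi=\nabla U\ne0$. The condition $\mathsf M^{-1}\xi\in W$ confines $\mathsf M^{-1}$ to a proper linear subspace of the symmetric matrices. □

### B. Nonergodic thermostats in every dimension

Take $U(q)=\lambda\sum_{j=1}^n\cos q_j$ with $\lambda\neq0$ and each $q_j$ an angle. Let $\mathsf M^{-1}=I+\mathbf c\mathbf c^{T}$, where $\mathbf c=(t,t^2,\dots,t^n)$ and $t$ is transcendental.

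A trapping subtorus would pass through a critical point, where the Hessian is $\lambda\operatorname{diag}(\pm1)$. Differentiating the trapping condition there gives $\mathsf M^{-1}\xi\in W$ for some nonzero integer vector $\xi$. For a nonzero integer vector $z\perp W$ we would then have

$$
z\cdot\xi+(z\cdot\mathbf c)(\xi\cdot\mathbf c)=0,
$$

contradicting transcendence. So Theorems 5.3 and 6.1 apply.

On the other hand, in mass-weighted coordinates the flow (1) is a time change of the geodesic flow of $e^{-2U/a_i^2}|dq|^2$ [22]. For small $\lambda$ this metric is nearly flat. The isoenergetic KAM theorem [23] then gives a family of invariant tori of positive measure at each of the $k$ temperatures. Thus none of the component dynamics is ergodic, yet their discretizations, coupled only by swaps, satisfy (19)–(21) from every initial state.

### C. Velocity rescaling and computational cost

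Assume again that there is no trapping subtorus. For the rescaling scheme (3), Theorem 5.3 bounds the long-run error by $C(1/r+\tau^K)$. Its failure to preserve the target measure is therefore harmless in the limit where the swap interval is short and contains many steps.

For the splitting (2), consider the cost of a root-mean-square error $O(\epsilon)$. Fix a small $\theta>0$ and choose

$$
\tau\asymp\epsilon^\theta,\qquad K\ge1/\theta,\qquad h\asymp(\epsilon\tau)^{1/2},\qquad N\asymp N_0\epsilon^{-2}.
$$

By (21), $O(\epsilon^{-5/2-2\theta})$ force evaluations suffice. Up to the arbitrarily small loss, this is the exponent obtained for second-order discretizations of ergodic diffusions [7]. With the correction of Sec. VI and $r=1$, $O(\epsilon^{-2-3\theta})$ evaluations suffice.

## VIII. DISCUSSION

For isokinetic dynamics with an analytic periodic potential and three or more temperatures, frequent swaps control both dangers raised in Ref. 2, provided there is no trapping subtorus. In the proof, swaps relax the system at a rate of at least $c\tau^2$ per cycle. The integrator disturbs the target measure by $O(\tau h^m)$ per cycle. The ratio of the two is the main term of the error bound.

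The results have several limits.

- The constants are not explicit and may grow quickly with the size of the system, or as a symmetric system is approached. We do not claim that the powers of $\tau$ are optimal.
- The swap interval must be small. At fixed $r$ this is automatic as $h\to0$.
- We show that all stationary laws are close to $\pi$, but not that there is only one.
- Compactness and smoothness are used throughout. Nosé–Hoover variables and unregularized Lennard-Jones or Coulomb singularities are not covered.
- When trapping subtori exist, we say nothing about initial states outside them.

The proof of Theorem 5.3 uses the isokinetic form of the equations only through Corollary 3.4 and the invariance of the target density. It therefore applies to any replica-exchange scheme on a compact connected manifold whose flows preserve smooth positive target densities, whose swap kernel is as in Sec. II B, and whose differences of vector fields satisfy the conclusion of that corollary.

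## APPENDIX A: THE ISOKINETIC SPLITTING

The flow of $D$ is $(q,u)\mapsto(q+tu,u)$ and has Jacobian one. The flow of $G$ fixes $q$, and fixes $u$ if $\nabla U(q)=0$. Otherwise put

$$
\hat e=\frac{\nabla U}{|\nabla U|},\qquad \vartheta=t|\nabla U|,\qquad \chi=\cosh\vartheta+(\hat e\cdot u)\sinh\vartheta .
$$

Then

$$
u(t)=\chi^{-1}\Big(u+\big[\sinh\vartheta+(\hat e\cdot u)(\cosh\vartheta-1)\big]\hat e\Big).
$$

When $|\hat e\cdot u|<1$, the coefficient in square brackets takes every real value, as used in Lemma 3.1. Since $\nabla U\cdot u(t)=\frac{d}{dt}\log\chi$, the Jacobian of this flow is $\chi^{-(n-1)}$. The determinant in Sec. VI is the product of these factors over all half steps and replicas.
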